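# Multi-Way Relay Networks at Second Order: Common Syndromes, Relay Decoding and the Cut-Set Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exchange of correlated sources through a relay with an orthogonal uplink. The links are independent binary-input symmetric channels, and both hops are loaded to their first-order limits. When the sources are $L\ge 2$ equally noisy copies of a uniform bit, we determine the limiting success probability of the best code. It is attained when all nodes use one parity-check matrix and the relay decodes their syndromes jointly. It lies strictly below the second-order cut-set bound, and strictly above what is possible if the relay must decode each uplink separately. We also solve the one-way problem for every discrete memoryless source pair that meets a variance condition. There, in contrast to point-to-point transmission, decoding a bin index at the end of the uplink is second-order optimal.

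## I. Introduction

Suppose that $L$ nodes observe correlated data and that each wants the data of all the others. Every node has its own noisy uplink to a Relay, and the Relay replies over a broadcast downlink. Timo, Lechner, Ong and Johnson [1], extending Wyner *et al.* [2], showed that the cut-set conditions characterise reliable communication in this network.

Their scheme treats the two hops differently. The downlink uses Tuncel's joint source-channel (JSC) decoder [3], while the uplink uses Slepian-Wolf binning and stand-alone channel codes. Han's total sum-rate condition [4] need not hold, so the Relay may be unable to recover the sources. The bin indices give it something that it can recover.

To first order, the Relay's ignorance costs nothing. We ask what it costs at second order, where the source and channel fluctuations matter. The simulations in [1] show that joint decoding helps at finite length, but they take the uplink to be error-free.

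The corresponding point-to-point question is well understood [5]–[7]. A JSC code succeeds, roughly, when the random information content of the source is below the random information delivered by the channel. A separate code needs a rate, fixed in advance, to fall between the two. In the relay network, the side information needed for joint decoding lies beyond the Relay. Can a favourable uplink realisation still pay for an unfavourable source realisation?

We show that, for symmetric binary sources and fully loaded binary-input symmetric links, it can do so only in part, and we find the exact limit. Second-order limits are known for Slepian-Wolf coding [8] and, recently, Wyner-Ziv coding [9], where the links are noiseless. We know of no earlier second-order characterisation for the network of [1].

*Paper Outline:*

- **Section II:** We define the problem and give the optimal limiting success probability for noisy copies of a uniform bit.
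- **Section III:** We state the main converse tool, which holds for arbitrary sources. We use it to solve the one-way problem, and we quantify the loss from decoding the uplinks separately.

*Notation:* Logarithms are natural, blocks are boldface, and $\sim l$ denotes all node indices other than $l$. For discrete random variables, $h(B)\triangleq-\log P(B)$ and $h(B|T)\triangleq-\log P(B|T)$. For random variables and events indexed by the blocklength $n$, we write "$A\preceq B$ on $\mathcal G$" if
$$\mathbb P\big[\mathcal G\cap\{A>B+\eta\sqrt n\}\big]\to0\quad\text{for every }\eta>0 .$$
We omit $\mathcal G$ when it is the whole space. This relation is transitive and respects finite sums, maxima and minima. By Markov's inequality, it holds whenever $\mathbb E[\mathbf 1_{\mathcal G}\,e^{A-B}]=O(1)$.

## II. Joint Source-Channel Coding

### A. Setup

A *binary-input memoryless symmetric (BMS) channel* has two output laws that are interchanged by an involution of the output alphabet. We write $q(y|x)$ for their densities with respect to their average, so that $q(y|0)+q(y|1)=2$. All densities of channel outputs, and all integrals, refer to these average laws and their products.

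Under input $x$, the law of $\log q(Y|x)$ does not depend on $x$. Its mean is the capacity $C$ and its variance is the dispersion $V$. We assume throughout that $0<C<\log2$, which implies $0<V<\infty$.

A discrete memoryless source emits $n$ independent copies of $(W_1,\dots,W_L)$, and Node $l$ observes the component $\mathbf W_l$ of $\mathbf W=(\mathbf W_1,\dots,\mathbf W_L)$. A *JSC code* operates as follows.

- Node $l$ sends $\mathbf X_l=\phi_l(\mathbf W_l)\in\{0,1\}^{m_l}$ over a BMS channel $q_l$ with parameters $(C_l,V_l)$.
- The Relay observes $\mathbf Y=(\mathbf Y_1,\dots,\mathbf Y_L)$ and sends $\mathbf X_0=\psi_0(\mathbf Y)\in\{0,1\}^{m_0}$.
- Node $l$ receives $\mathbf Z_l$ through a BMS channel $q'_l$ with parameters $(C'_l,V'_l)$, and it estimates $\mathbf W$ by $\psi_l(\mathbf W_l,\mathbf Z_l)$.

The $2L$ channels act independently. Let $\mathcal G_l$ be the event that Node $l$ is correct. Let $P_{\rm c}(n)$ be the supremum of $\mathbb P[\mathcal G_1\cap\dots\cap\mathcal G_L]$ over all codes. Define
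$$\mathsf S_l\triangleq h(\mathbf W|\mathbf W_l),\qquad \mathsf U_l\triangleq\log q_l(\mathbf Y_l|\mathbf X_l),\qquad \mathsf D_l\triangleq\log q'_l(\mathbf Z_l|\mathbf X_0).$$
By channel symmetry, $\mathbf W,\mathsf U_1,\dots,\mathsf U_L,\mathsf D_1,\dots,\mathsf D_L$ are independent, and their laws do not depend on the code.

### B. Main Result

Consider the source
$$W_l=W_0\oplus N_l,\qquad l=1,\dots,L,\tag{1}$$
where $W_0$ is a uniform bit, each $N_l$ is Bernoulli($p$) with $0<p<1/2$, and all are independent. For $L=2$ this is the doubly symmetric binary source (DSBS) used in [1, Sec. IV]. Here $\mathsf S_l=\mathsf S$ does not depend on $l$. Put
$$H\triangleq H(W_{\sim l}|W_l),\qquad \kappa\triangleq\frac H{L-1},\qquad V_{\rm s}\triangleq\operatorname{Var}h(W_{\sim l}|W_l)>0 .$$

To first order, reliable communication requires $\sum_{j\ne l}m_jC_j\ge nH$ and $m_0C'_l\ge nH$ for every $l$. The total uplink capacity is smallest exactly when $m_lC_l=n\kappa$ for every $l$. We work near that point:
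$$\frac{m_lC_l-n\kappa}{\sqrt n}\to a_l\in\mathbb R,\qquad \frac{m_0C'_l-nH}{\sqrt n}\to b_l\in\mathbb R\cup\{+\infty\},\tag{2a}$$
$$m_0\min_lC'_l\le nH+o(n/\log^2n).\tag{2b}$$

Take independent Gaussian variables
$$S\sim\mathcal N(0,V_{\rm s}),\qquad U_l\sim\mathcal N(a_l,\kappa V_l/C_l),\qquad D_l\sim\mathcal N(b_l,HV'_l/C'_l),$$
with $D_l=\infty$ if $b_l=\infty$. These are the limits in law of
$$\bar S\triangleq\frac{\mathsf S-nH}{\sqrt n},\qquad\bar U_l\triangleq\frac{\mathsf U_l-n\kappa}{\sqrt n},\qquad\bar D_l\triangleq\frac{\mathsf D_l-nH}{\sqrt n}.$$
Write $U=(U_1,\dots,U_L)$ and $D=\min_lD_l$, and define $\bar U$ and $\bar D$ likewise. Finally, let
$$\Phi_r(u)\triangleq\sum_{l=1}^L\min\{u_l,r\}-r .$$
Appendix A proves the following result.

**Theorem 1.** *For the source (1) and blocklengths satisfying (2),*
$$\lim_{n\to\infty}P_{\rm c}(n)=P^*\triangleq\max_{r\in\mathbb R}\ \mathbb P\big[S\le\min\{\Phi_r(U),D\}\big].$$

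The maximum exists because the probability is positive, is continuous in $r$, and vanishes as $|r|\to\infty$.

### C. Remarks

*The Sum-Rate Condition:* Expanding the minima gives
$$\Phi_r(u)=\min_{\mathcal L\subseteq\{1,\dots,L\}}\Big[\sum_{l\in\mathcal L}u_l+(L-1-|\mathcal L|)\,r\Big].\tag{3}$$
For two nodes this is $\min\{r,u_1,u_2,u_1+u_2-r\}$. The optimal code uses syndromes of $n\kappa+r\sqrt n$ nats. The empty set in (3) requires that they be long enough for the nodes to recover the sources. The full set requires that they be short enough for the Relay to decode. Thus a total sum-rate condition, absent from the first-order theorem, returns at second order.

*The Cut-Set Bound:* Treating each cut as a point-to-point link gives the upper bound
$$P_{\rm cut}\triangleq\mathbb P\Big[S\le\min\Big\{\sum_lU_l-\max_lU_l,\ D\Big\}\Big].$$
Since $\max_r\Phi_r(u)=\sum_lu_l-\max_lu_l$, this is the formula of Theorem 1 with the maximum moved inside the probability. The price of the Relay's ignorance is that $r$ must be chosen before the uplink noise is seen.

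*Common Syndromes:* Using one parity-check matrix at several encoders is the idea of Körner and Marton [10]. Huo *et al.* [11] applied it to two-way relaying with a superposed uplink. Here the uplink is orthogonal, and the common matrix has no first-order benefit. It makes the joint information content of the syndromes rise and fall with $\mathsf S$, so the Relay gains from a favourable source block without learning the sources.

*Scope:* Condition (2) allows $b_l=\infty$ for all $l$, so the loss persists when downlink errors are negligible. We do not treat downlinks with a surplus proportional to $n$. Our codes are random and use exhaustive decoding.

## III. Separate Source-Channel Coding

### A. Every Code Has Uplink Rates

A general JSC code has no bin indices and no compression rates. Under full load, however, it behaves as though it did. Define
$$J_l\triangleq\log\frac{q_l(\mathbf Y_l|\mathbf X_l)}{p(\mathbf Y_l)},\qquad K_l\triangleq\log\frac{p(\mathbf Y|\mathbf X_l)}{p(\mathbf Y)},$$
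where $p(\cdot)$ denotes a density induced by the code. These measure the information about $\mathbf X_l$ in its own uplink output and in all of the uplink outputs.

**Theorem 2.** *Take any discrete memoryless source and any $m_1\ge0$. Suppose that $\sum_{l\ge2}m_lC_l$ and $m_0C'_1$ are both at most $nH(W_{\sim1}|W_1)+o(n/\log^2n)$. For every sequence of codes and every $l\ge2$, there is a function $\rho_l$ of $\mathbf X_l$ alone such that*
$$J_l\preceq\rho_l,\qquad\text{and}\qquad\rho_l\preceq K_l\ \text{ on }\mathcal G_1 .$$

The proof, in Appendix B, has two steps. First, Node 1 can succeed only if nearly all uplink input symbols of the other nodes can be recovered without the side information $\mathbf W_1$. This step is in the spirit of first-order converses for the primitive relay channel [12]–[14], which exploit a relay message that is nearly determined by the channel input.

Second, the uncertainty that remains inside a small Hamming ball is almost unaffected by the channel noise. We prove this by bounding the variance of a log-partition function through the Gibbs weights of single coordinates, a method familiar from spin glasses [15].

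### B. One-Way Relaying

Let $L=2$ and $m_1=0$, and require only that Node 1 recover $\mathbf W_2$. The source pair is now arbitrary. Put $\kappa=H=H(W_2|W_1)$. Split the source dispersion into a part visible to the sender and a hidden part:
$$V_{\rm v}\triangleq\operatorname{Var}\mathbb E\big[h(W_2|W_1)\,\big|\,W_2\big],\qquad V_{\rm h}\triangleq\mathbb E\operatorname{Var}\big[h(W_2|W_1)\,\big|\,W_2\big].$$
Every dependent pair with full support has $V_{\rm h}>0$. Take $S_{\rm v}\sim\mathcal N(0,V_{\rm v})$ and $S_{\rm h}\sim\mathcal N(0,V_{\rm h})$, with $S_{\rm v},S_{\rm h},U_2,D_1$ independent, and let
$$\chi(x,r)\triangleq\mathbb P[r\le U_2]\ \mathbb P\big[x+S_{\rm h}\le\min\{r,D_1\}\big].$$

**Theorem 3.** *Suppose that $V_{\rm h}>0$ and that (2) holds for the two links in use. The optimal one-way success probability converges to*
$$P_{\rm one}\triangleq\mathbb E\Big[\sup_r\chi(S_{\rm v},r)\Big].$$
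*It is attained by codes in which Node 2 sends a variable-rate bin index and the Relay decodes that index.*

The proof is in Appendix C. For the DSBS we have $V_{\rm v}=0$, so fixed-rate binning suffices and the architecture of [1] is second-order optimal. If also $b_1=\infty$, then
$$P_{\rm one}=\max_r\ \mathbb P[S\le r]\,\mathbb P[r\le U_2].\tag{4}$$
On a point-to-point link, (4) is the strictly suboptimal performance of separation [5], [7]. Here no code does better.

### C. Separate Uplink Decoding

Return to the exchange problem. A code has a *separate uplink* if each $\mathbf X_l$ is a function of an index $B_l=B_l(\mathbf W_l)$ that the Relay must decode from $\mathbf Y_l$ alone. A wrong index counts as an error. This is the uplink architecture of [1], with arbitrary binning allowed. Let
$$P_{\rm sep}\triangleq\max_{r_1,\dots,r_L}\mathbb P\Big[S\le D,\ \ r_l\le U_l\text{ and }S\le\sum_{j\ne l}r_j\text{ for all }l\Big].$$

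**Theorem 4.** *Assume (1) and (2). Codes with a separate uplink succeed with probability at most $P_{\rm sep}+o(1)$, and*
$$P_{\rm sep}<P^*<P_{\rm cut}.$$
*If $U_l\sim\mathcal N(a,v)$ and $b_l=\infty$ for all $l$, then as $a\to\infty$,*
$$\frac{1-P^*}{1-P_{\rm cut}}\to1,\qquad\frac{\log(1-P^*)}{\log(1-P_{\rm sep})}\to\frac{\big(\sqrt{V_{\rm s}}+(L-1)\sqrt v\big)^2}{V_{\rm s}+(L-1)v}.$$

The proof is in Appendix D. The last ratio lies in $(1,L]$, and it equals $L$ when $v=V_{\rm s}$. In this symmetric case, the gap to the cut-set bound closes at high reliability, but the loss from separate decoding does not.

*Example 1:* Take the DSBS with $v=V_{\rm s}$ and $b_1=b_2=\infty$. At $a=0$, the optimal one-way success probability is $1/4$, against a cut-set bound of $1/2$. For the exchange, $P_{\rm sep}=4/27$ and $P_{\rm cut}=1/3$.

As $a\to\infty$, equation (4) and Appendix D give
$$1-P_{\rm one}=e^{-(1+o(1))a^2/(8v)},\qquad 1-P^*=e^{-(1+o(1))a^2/(4v)}.$$
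For large $a$, exchanging both sources is therefore more reliable than sending one while the other node is silent. This holds even though the second uplink has no first-order capacity to spare.

## Appendix A: Proof of Theorem 1

### A. Achievability

*1) Proof Outline:* The nodes compute syndromes with a common random matrix, and the Relay decodes them jointly. The downlink uses a random code, which each node decodes with its own source as side information, as in [1], [3].

*2) Preliminaries:* For a subspace $\mathcal K$ of $\mathbb F_2^L$, let $H_{\mathcal K}$ be the joint entropy of the sums $c\cdot W=\bigoplus_lc_lW_l$, $c\in\mathcal K$. Let $\mathcal E$ be the even-weight subspace.

**Lemma 1.** *We have $\kappa<\log2$ and $H_{\mathcal E}=\kappa\dim\mathcal E$. If $\mathcal K\not\subseteq\mathcal E$, then $H_{\mathcal K}=\log2+H_{\mathcal K\cap\mathcal E}$. If $\mathcal K$ is neither $\{0\}$ nor $\mathcal E$, then $H_{\mathcal K}>\kappa\dim\mathcal K$.*

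*Proof:* First, $\kappa\le H(W_2|W_1)<\log2$. Even-weight sums depend only on the $N_l$, while an odd-weight sum is uniform and independent of the $N_l$. This gives the two equalities. It remains to prove the strict inequality for $\mathcal K\subset\mathcal E$ of dimension $d$, where $1\le d\le L-2$.

Let $g(d)\triangleq H(W_2,\dots,W_{d+1}|W_1)$. By exchangeability, the increments of $g$ are nonincreasing. The second is strictly smaller than the first, because $W_2$ and $W_3$ are dependent given $W_1$. Hence $g(d)/d$ is strictly decreasing, and $g(d)>\kappa d$ for $1\le d\le L-2$.

In systematic form, a basis of $\mathcal K$ gives the sums
$$N_i\oplus\bigoplus_{j\in\mathcal T_i}N_j,\qquad i\in\mathcal I,$$
where $|\mathcal I|=d$ and each $\mathcal T_i\subseteq\mathcal I^c$ is nonempty. Group the sums by $j=\max\mathcal T_i$, and let $d_j$ be the size of group $j$.

Condition on all $N_{j'}$ with $j'\in\mathcal I^c$ and $j'<j$, and on the $N_i$ of the earlier groups. This determines the earlier groups and leaves group $j$ with entropy $g(d_j)$. The chain rule gives $H_{\mathcal K}\ge\sum_jg(d_j)>\kappa d$. ∎

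The next lemma is a standard random-coding union bound.

**Lemma 2.** *Send finite-valued variables $B_1,B_2,\dots$ over finitely many independent BMS channels, using an independent uniform codeword for each value of each $B_j$. Let $\mathsf U_j$ be the log-density of the $j$-th output given the transmitted codeword. Condition on $B$, the decoder's side information $T$, the transmitted codewords and the outputs. The maximum a posteriori (MAP) decoder then errs with probability at most*
$$\sum_{\mathcal L\ne\emptyset}\exp\Big(h(B_{\mathcal L}|B_{\mathcal L^c},T)-\sum_{j\in\mathcal L}\mathsf U_j\Big).$$

*Proof:* An independent uniform codeword has expected likelihood 1. By Markov's inequality, a tuple $b$ that differs from $B$ exactly on $\mathcal L$ scores at least as well as $B$ with probability at most
$$\frac{P(b|T)}{P(B|T)}\exp\Big(-\sum_{j\in\mathcal L}\mathsf U_j\Big).$$
Sum over $b$. ∎

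*3) Code Construction and Decoding:* Fix $r$, and choose an integer $k$ with
$$\varrho\triangleq k\log2=n\kappa+r\sqrt n+O(1).$$
Draw a uniform binary $k\times n$ matrix $\mathtt H$. Node $l$ sends $B_l=\mathtt H\mathbf W_l$ with a random channel code. The Relay forms the MAP estimate of $B=(B_1,\dots,B_L)$ and broadcasts it with another random code.

Node $l$ forms the MAP estimate of $B$ from $(\mathbf W_l,\mathbf Z_l)$, assuming that the Relay was correct. It outputs the most probable source block consistent with this estimate and with $\mathbf W_l$.

*4) Error Analysis:* We count an error at the Relay as a failure, so we may analyse the downlink as though the true $B$ were broadcast. All self-informations of syndromes are conditional on $\mathtt H$.

Fix a set of nodes $\mathcal M$ and two source blocks $\mathbf w$ and $\tilde{\mathbf w}$. Let $\mathcal K$ be the space of vectors $c$, supported in $\mathcal M$, with $c\cdot\tilde{\mathbf w}=c\cdot\mathbf w$. The differences $\tilde{\mathbf w}_l\oplus\mathbf w_l$, $l\in\mathcal M$, have rank $|\mathcal M|-\dim\mathcal K$. Therefore
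$$\mathbb P[\mathtt H\tilde{\mathbf w}_l=\mathtt H\mathbf w_l\text{ for all }l\in\mathcal M]=e^{-\varrho(|\mathcal M|-\dim\mathcal K)}.\tag{5}$$
Let $P_{\mathcal K}(\mathbf w)\triangleq\mathbb P[c\cdot\mathbf W=c\cdot\mathbf w\text{ for all }c\in\mathcal K]$. By the law of large numbers, $-\frac1n\log P_{\mathcal K}(\mathbf W)\to H_{\mathcal K}$ in probability.

*(i) The Relay.* For a strict subset $\mathcal M$ of the nodes, (5) gives
$$\mathbb E\big[e^{|\mathcal M|\varrho-h(B_{\mathcal M})}\,\big|\,\mathbf W\big]\le\sum_{\mathcal K\text{ supported in }\mathcal M}e^{\varrho\dim\mathcal K}P_{\mathcal K}(\mathbf W).$$
The zero subspace contributes 1. The space $\mathcal E$ does not occur, so all other terms vanish in probability by Lemma 1. Hence $|\mathcal M|\varrho\preceq h(B_{\mathcal M})$.

The tuple $B$ is determined by $B_1$ and the differences $(\mathbf W_l\oplus\mathbf W_1)_{l\ge2}$. These differences are independent of $B_1$ and have self-information $\mathsf S$. Also, $B_1$ is uniform on at most $2^k$ values. Thus $h(B)\le\varrho+\mathsf S$, and for every nonempty $\mathcal L$,
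$$h(B_{\mathcal L}|B_{\mathcal L^c})\preceq\mathsf S-(L-1-|\mathcal L|)\varrho.\tag{6}$$

*(ii) The downlink.* Since $B$ is a function of $\mathbf W$, we have $h(B|\mathbf W_l)\le\mathsf S$. By Lemma 2, Node $l$ decodes $B$ wrongly with conditional probability at most $e^{\mathsf S-\mathsf D_l}$.

*(iii) The source decoder.* Condition on $\mathbf W$. By (5), the probability that another block consistent with $(B,\mathbf W_l)$ is at least as probable as $\mathbf W$ is at most
$$\sum_{\mathcal K}e^{-\varrho(L-\dim\mathcal K)}\frac{P_{\mathcal K}(\mathbf W)}{P(\mathbf W)}.$$
The sum is over proper subspaces that contain the $l$-th unit vector. The one-dimensional subspace contributes $e^{\mathsf S-(L-1)\varrho}$. Any other has dimension $d+1$ with $1\le d\le L-2$. Its term has exponential rate $\kappa d-H_{\mathcal K\cap\mathcal E}$, which is negative by Lemma 1.

Now fix $\eta>0$ and consider the event
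$$\bar S\le\min\{\Phi_r(\bar U),\bar D\}-\eta .$$
By (3), (6) and Lemma 2, all three conditional error bounds vanish in probability on this event. Some code in the ensemble therefore succeeds with probability at least $\mathbb P[S\le\min\{\Phi_r(U),D\}-\eta]-o(1)$. Let $\eta\to0$ and optimise $r$. ∎

### B. Converse

We use Theorem 2 and two lemmas. The first is the usual information-spectrum converse (cf. [16, Lem. 3.8.2]).

**Lemma 3.** *Let $T$ be $\mathbf Z_l$, $\mathbf Y$ or $(\mathbf Y_l,\mathbf Z_l)$. For any conditional density $\nu(t|\mathbf w_l)$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G_l}\,e^{\mathsf S_l}\,\frac{\nu(T|\mathbf W_l)}{p(T|\mathbf W)}\Big]\le1 .$$

*Proof:* Given $(\mathbf W_l,T)$, the estimate $\hat{\mathbf W}$ of Node $l$ is independent of $\mathbf W$. The expectation is therefore at most
$$\sum_{\mathbf w}P(\mathbf w_l)\int\nu(t|\mathbf w_l)\,\mathbb P[\hat{\mathbf W}=\mathbf w|\mathbf w_l,t]\,dt\le1.\qquad∎$$

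Apply Lemma 3 three times:

- with $T=\mathbf Z_l$ and $\nu=1$;
- with $T=\mathbf Y$ and $\nu=q_l(\mathbf y_l|\mathbf x_l)\prod_{j\ne l}p(\mathbf y_j)$;
- with $T=\mathbf Y$ and $\nu=p(\mathbf y|\mathbf x_l)$.

In the third case, use also $\mathbb E[\prod_jp(\mathbf Y_j)/p(\mathbf Y)]\le1$. We obtain, respectively,
$$\mathsf S_l\preceq\mathsf D_l,\qquad\mathsf S_l\preceq\sum_{j\ne l}J_j,\qquad\mathsf S_l+K_l\preceq\sum_jJ_j\qquad\text{on }\mathcal G_l.\tag{7}$$
Since $\mathbb E[1/p(\mathbf Y_j)]\le1$, we also have
$$J_j\preceq\mathsf U_j.\tag{8}$$

The second lemma says that coarse local choices cannot track $\mathsf S$. Its proof uses noise smoothing and coordinate replacement, as in invariance principles [17].

**Lemma 4.** *For the source (1), let $F=\prod_lf_l(\mathbf W_l)$, where the $f_l:\{0,1\}^n\to[0,1]$ are arbitrary and may depend on $n$. Then*
$$\sup_s\Big|\mathbb E\big[F\,\mathbf 1\{\bar S\le s\}\big]-\mathbb E[F]\,\mathbb P[S\le s]\Big|\to0 .$$

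*Proof:* Write bits as signs. For $|\tau|\le1$, let $P_\tau$ be the single-letter source law raised to the power $1-\tau$ and normalised. It is positive and invariant under a global sign change, so its marginals are uniform.

Multiplying the $L$ coordinates by independent signs of mean $\mu\in(0,1)$ acts on laws as an invertible linear map. This map tends to the identity as $\mu\to1$. We can therefore fix $\mu<1$ so that every $P_\tau$ is the image of a probability law $P'_\tau$. The laws $P'_\tau$ have uniform marginals, and $\|P'_\tau-P'_0\|_1=O(|\tau|)$.

Let $g_l$ be $f_l$ averaged over the sign noise. The mean of $F$ under $P_\tau^{\otimes n}$ equals the mean of $\prod_lg_l$ under $(P'_\tau)^{\otimes n}$.

Replace $P'_0$ by $P'_\tau$ at one time index after another. At index $i$, write $g_l=\alpha_{li}+w_{li}\delta_{li}$, where $\alpha_{li},\delta_{li}\in[-1,1]$ do not depend on the $i$-th symbol $w_{li}$, and expand the product. Terms with fewer than two factors $\delta_{li}$ keep their means. The mean of the product thus changes by $O(|\tau|)\sum_l\mathbb E\delta_{li}^2$.

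Each node's block is uniform at every stage. In terms of Fourier coefficients, Parseval's identity gives
$$\sum_i\mathbb E\delta_{li}^2=\sum_{\mathcal A\subseteq\{1,\dots,n\}}|\mathcal A|\,\mu^{2|\mathcal A|}\hat f_l(\mathcal A)^2\le\max_{j\ge0}j\mu^{2j}.$$
The total change is therefore $O(|\tau|)$, uniformly in $n$ and the $f_l$.

Taking $\tau=u/\sqrt n$ yields, for every real $u$,
$$\mathbb E[Fe^{u\bar S}]=\mathbb E[e^{u\bar S}]\,\big(\mathbb E[F]+o(1)\big)=e^{u^2V_{\rm s}/2}\,\mathbb E[F]+o(1).$$
Consider any subsequence on which $\mathbb E[F]$ converges. If the limit is zero, the claim is immediate. Otherwise, the moment generating function of $\bar S$ under the weight $F/\mathbb E[F]$ converges everywhere to that of $S$. This implies weak convergence [18]. The distribution functions converge uniformly because the limit is continuous. ∎

*Proof of Theorem 1 (Converse):* Relabel the nodes so that $C'_1$ is smallest. Theorem 2 then applies. Put $\rho\triangleq\max_{l\ge2}\rho_l$. By Theorem 2 and (8), $J_j\preceq\min\{\mathsf U_j,\rho\}$ for $j\ge2$.

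On the event that all nodes are correct, (7) gives
$$\mathsf S+\rho\preceq\rho+\sum_{j\ge2}\min\{\mathsf U_j,\rho\}$$
and, for each $l\ge2$,
$$\mathsf S+\rho_l\preceq\mathsf S+K_l\preceq\mathsf U_1+\sum_{j\ge2}\min\{\mathsf U_j,\rho\}.$$
Together these show that $\mathsf S\preceq\Phi_\rho(\mathsf U_1,\dots,\mathsf U_L)$ on that event.

Let $\bar\rho_l\triangleq(\rho_l-n\kappa)/\sqrt n$ and $\bar\rho\triangleq\max_{l\ge2}\bar\rho_l$. For each $\eta>0$, the success probability is at most
$$\mathbb P\big[\bar S\le\min\{\Phi_{\bar\rho}(\bar U),\bar D\}+\eta\big]+o(1).\tag{9}$$

We have $\Phi_r(u)\le\min\{(L-1)r,\sum_lu_l-r\}$, and $(\bar S,\bar U)$ is tight. There is thus a constant $A$ such that the case $|\bar\rho|>A$ contributes at most $\eta$ to (9).

Clip each $\bar\rho_l$ to $[-A,A]$ and round it down to a multiple of $\eta/L$. Let $\hat\rho$ be the largest rounded value. Since $\Phi_r$ is $(L-1)$-Lipschitz in $r$, (9) is at most
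$$\mathbb P\big[\bar S\le\min\{\Phi_{\hat\rho}(\bar U),\bar D\}+2\eta\big]+\eta+o(1).$$

The vector of rounded values ranges over a fixed finite set, and the indicator of each value has the form required by Lemma 4. Also, $(\bar U,\bar D)$ is independent of $\mathbf W$. The last probability therefore equals
$$\sum_r\mathbb P[\hat\rho=r]\ \mathbb P\big[S\le\min\{\Phi_r(U),D\}+2\eta\big]+o(1).$$
This is at most $P^*+O(\eta)+o(1)$, because $S$ has a bounded density. Let $\eta\to0$. ∎

## Appendix B: Proof of Theorem 2

The only earlier result used here is Lemma 3, which holds for any source.

### A. Approximate Decoding

Let $d(\cdot,\cdot)$ denote Hamming distance, and put
$$\beta\triangleq\max_{l\ge2}\Big(\frac12+\frac12\int\sqrt{q_l(y|0)q_l(y|1)}\,dy\Big)^{1/2}<1 .$$
The next lemma bounds the number of symbol errors by the unused information on the two cuts to Node 1.

**Lemma 5.** *For every code there is an estimate $\hat{\mathbf X}_{\sim1}$, depending only on $(\mathbf Y,\mathbf Z_1)$, with the following property. For each $\gamma>0$, the inequality*
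$$2\log(1/\beta)\ d(\hat{\mathbf X}_{\sim1},\mathbf X_{\sim1})\le\Big(\sum_{l\ge2}\mathsf U_l-\mathsf S_1\Big)+(\mathsf D_1-\mathsf S_1)+4\gamma$$
*holds on $\mathcal G_1$, outside an event of probability at most $3e^{-\gamma}$.*

*Proof:* Concatenate uplinks $2,\dots,L$. Write $\mathbf x$ and $\mathbf y$ for their input and output, and $q(\mathbf y|\mathbf x)$ for their joint density. Define three densities for $\mathbf Z_1$:
$$k(\mathbf z|\mathbf y_1,\mathbf y)\triangleq q'_1\big(\mathbf z\,|\,\psi_0(\mathbf y_1,\mathbf y)\big),\qquad\bar k(\mathbf z|\mathbf y_1)\triangleq\int k\,d\mathbf y,\qquad f(\mathbf z|\mathbf y_1,\mathbf x)\triangleq\int k\,q(\mathbf y|\mathbf x)\,d\mathbf y .$$
At the realised arguments, all three are almost surely positive, and $\log k=\mathsf D_1$.

Apply Lemma 3 to $T=(\mathbf Y_1,\mathbf Z_1)$, first with $\nu=q_1(\mathbf y_1|\mathbf x_1)$ and then with $\nu=q_1(\mathbf y_1|\mathbf x_1)\bar k$. This gives
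$$\mathbb E\big[\mathbf 1_{\mathcal G_1}e^{\mathsf S_1}/f\big]\le1,\qquad\mathbb E\big[\mathbf 1_{\mathcal G_1}e^{\mathsf S_1}\bar k/f\big]\le1.\tag{10}$$

For fixed $(\mathbf y_1,\mathbf z)$ with $\bar k>0$, the ratio $\omega(\mathbf y)\triangleq k/\bar k$ is a probability density in $\mathbf y$. Factor it as $\prod_i\omega_i(y_i|y^{i-1})$, where $i$ indexes the symbols of $\mathbf y$. Let $q_{(i)}$ be the channel used by symbol $i$. Choose $\hat x_i\in\{0,1\}$ to maximise
$$\int\sqrt{\omega_i(y|y^{i-1})\,q_{(i)}(y|\hat x_i)}\,dy .$$

By the Cauchy-Schwarz inequality, each of the two integrals is at most 1, and their sum is at most $2\beta$. The integral for the rejected symbol is therefore at most $\beta$. The choice $\hat x_i$ depends on $\mathbf y$ only through $y^{i-1}$. Integrating from the last symbol to the first gives, for every $\mathbf x$,
$$\int\sqrt{\omega(\mathbf y)\,q(\mathbf y|\mathbf x)}\ \beta^{-d(\hat{\mathbf x},\mathbf x)}\,d\mathbf y\le1 .$$
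Multiply by $f$, integrate over $\mathbf z$, and average over $(\mathbf W,\mathbf Y_1)$. We get
$$\mathbb E\bigg[\frac fk\,\sqrt{\frac{k}{\bar k\,q(\mathbf Y_{\sim1}|\mathbf X_{\sim1})}}\ \beta^{-d(\hat{\mathbf X}_{\sim1},\mathbf X_{\sim1})}\bigg]\le1.\tag{11}$$

Apply Markov's inequality to (10) and (11). On $\mathcal G_1$, outside an event of probability at most $3e^{-\gamma}$,
$$\begin{aligned}2\log(1/\beta)\ d(\hat{\mathbf X}_{\sim1},\mathbf X_{\sim1})&\le2\gamma+\sum_{l\ge2}\mathsf U_l+\mathsf D_1-\log f-\log(f/\bar k)\\&\le4\gamma+\sum_{l\ge2}\mathsf U_l+\mathsf D_1-2\mathsf S_1.\qquad∎\end{aligned}$$

Under the hypotheses of Theorem 2, each bracket in Lemma 5 has mean at most $o(n/\log^2n)$ and variance $O(n)$. Take $\gamma=n^{2/3}$ and use Chebyshev's inequality. We obtain a radius $t=o(n/\log^2n)$ such that
$$\mathbb P\big[\mathcal G_1\cap\{d(\hat{\mathbf X}_l,\mathbf X_l)>t\}\big]\to0,\qquad l\ge2.\tag{12}$$

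### B. Concentration in a Hamming Ball

Fix $l\ge2$. Write $X_i$ and $Y_i$ for the symbols of $\mathbf X_l$ and $\mathbf Y_l$, and $P(\mathbf x)$ for the law of $\mathbf X_l$. Put
$$\Lambda_i\triangleq\frac{q_l(Y_i|1-X_i)}{q_l(Y_i|X_i)},\qquad\lambda_i\triangleq\Lambda_i+\frac1n .$$
Given $\mathbf X_l$, the $\Lambda_i$ are i.i.d., with $\mathbb E\Lambda_i\le1$ and
$$c\triangleq\mathbb E\min\{1,\Lambda_i\}=\int\min_xq_l(y|x)\,dy>0.$$
The last inequality holds because $C_l<\log2$. Define $R$ by
$$e^{-R}\triangleq\sum_{\mathbf x:\ d(\mathbf x,\mathbf X_l)\le2t}P(\mathbf x)\prod_{i:\ x_i\ne X_i}\lambda_i,\tag{13}$$
and set $\rho_l\triangleq\mathbb E[R|\mathbf X_l]$. The theorem follows from three claims.

*Claim 1: $J_l\preceq R$.* From (13),
$$q_l(\mathbf Y_l|\mathbf X_l)\,e^{-R}\le\sum_{\mathbf x}P(\mathbf x)\prod_i\Big[q_l(Y_i|x_i)+\tfrac1nq_l(Y_i|1-x_i)\Big].$$
The right side is a function of $\mathbf Y_l$ with integral $(1+1/n)^{m_l}=O(1)$. Hence $\mathbb E\,e^{J_l-R}=O(1)$.

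*Claim 2: $R\preceq K_l$ on $\mathcal G_1$.* Let $\mathcal B$ be the ball of radius $t$ about $\hat{\mathbf X}_l$, and let
$$\sigma\triangleq\sum_{\mathbf x\in\mathcal B}P(\mathbf x)\,q_l(\mathbf Y_l|\mathbf x).$$
Both depend only on $(\mathbf Y,\mathbf Z_1)$. If $\mathbf X_l\in\mathcal B$, then $\mathcal B$ lies inside the ball in (13), and so $e^R\le q_l(\mathbf Y_l|\mathbf X_l)/\sigma$.

Given $\mathbf Y$, the output $\mathbf Z_1$ is independent of $\mathbf X_l$. The posterior law of $\mathbf X_l$ given $(\mathbf Y,\mathbf Z_1)$ is thus $P(\mathbf x)p(\mathbf Y|\mathbf x)/p(\mathbf Y)$. It follows that
$$\mathbb E\big[\mathbf 1\{\mathbf X_l\in\mathcal B\}\,e^{R-K_l}\,\big|\,\mathbf Y,\mathbf Z_1\big]\le\sum_{\mathbf x\in\mathcal B}\frac{P(\mathbf x)\,q_l(\mathbf Y_l|\mathbf x)}{\sigma}=1 .$$
(If $\sigma=0$, the left side is zero.) The claim now follows from (12).

*Claim 3: $\mathbb E(R-\rho_l)^2=o(n)$.* Condition on $\mathbf X_l$. Let $R_i$ be $R$ with $\lambda_i$ replaced by 1. For a square-integrable function of independent variables, the Efron-Stein inequality [19, Thm. 3.1] gives
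$$\operatorname{Var}R\le\sum_i\mathbb E(R-R_i)^2$$
whenever each $R_i$ does not depend on the $i$-th variable. Square integrability holds here because $P(\mathbf X_l)\le e^{-R}\le\prod_i(1+\lambda_i)$.

Let $\pi_i$ be the fraction of the sum $e^{-R_i}$ contributed by words with $x_i\ne X_i$. It is independent of $\lambda_i$, and
$$R_i-R=\log(1-\pi_i+\pi_i\lambda_i).$$
The corresponding fraction of $e^{-R}$ is
$$\frac{\pi_i\lambda_i}{1-\pi_i+\pi_i\lambda_i}\ge\pi_i\min\{1,\lambda_i\}.$$
These fractions of $e^{-R}$ sum to an average distance from $\mathbf X_l$, which is at most $2t$. Therefore $\sum_i\mathbb E\pi_i\le2t/c$.

If $\lambda_i\ge1$, the bound $\log^2(1+u)\le u$ for $u\ge0$ gives $(R-R_i)^2\le\pi_i\lambda_i$. If $\lambda_i<1$, concavity of the logarithm gives $(R-R_i)^2\le\pi_i^2\log^2\lambda_i\le\pi_i\log^2n$. Since $\mathbb E\lambda_i\le2$,
$$\operatorname{Var}(R\,|\,\mathbf X_l)\le\frac{2t}c\,(2+\log^2n)=o(n).$$

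By Chebyshev's inequality, $R$ may be replaced by $\rho_l$ in Claims 1 and 2. ∎

*Remark:* Suppose that $\mathbb E\log^2\Lambda_i<\infty$ on every uplink, as for binary symmetric and binary-input Gaussian channels. The factor $\log^2n$ in Claim 3 can then be replaced by a constant. For such uplinks, $o(n/\log^2n)$ may be relaxed to $o(n)$ in all four theorems.

## Appendix C: Proof of Theorem 3

Write $(\mathsf S_1-nH)/\sqrt n=\bar S_{\rm v}+\bar S_{\rm h}$, where $\bar S_{\rm v}$ is the conditional mean given $\mathbf W_2$. The two parts are normalised sums of i.i.d. terms and are uncorrelated, so they converge jointly to $(S_{\rm v},S_{\rm h})$. Since $V_{\rm h}>0$, the function $\chi(x,r)$ is Lipschitz in $x$, uniformly in $r$.

### A. Achievability

Fix $\eta>0$. Choose a step function $r(\cdot)$, with finitely many steps, such that
$$\mathbb E\,\chi\big(S_{\rm v},r(S_{\rm v})\big)\ge P_{\rm one}-\eta.$$
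Take it to be constant if $V_{\rm v}=0$.

Node 2 places $\mathbf W_2$ at random in one of $M=\lceil\exp(nH+r(\bar S_{\rm v})\sqrt n)\rceil$ bins. Its index $B$ consists of $r(\bar S_{\rm v})$ and the bin number. Both hops carry $B$ with random codes and MAP decoding, and Node 1 outputs the most probable sequence with that index.

For every bin assignment, $\mathbb E[e^{h(B)}/M]$ is at most the number of steps. Hence $h(B)\preceq\log M$. Also $h(B|\mathbf W_1)\le\mathsf S_1$. Given $\mathbf W_1$, at most $e^{\mathsf S_1}$ sequences are at least as probable as $\mathbf W_2$, so the source decoder errs with conditional probability at most $e^{\mathsf S_1}/M$.

By Lemma 2, errors therefore have vanishing probability on the event
$$r(\bar S_{\rm v})\le\bar U_2-\eta,\qquad\bar S_{\rm v}+\bar S_{\rm h}\le\min\{r(\bar S_{\rm v}),\bar D_1\}-\eta .$$
The limiting probability of this event is at least $P_{\rm one}-O(\eta)$. Let $\eta\to0$. ∎

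### B. Converse

Since $m_1=0$, we have $K_2=J_2$. Theorem 2, (7) and (8) give
$$\mathsf S_1\preceq J_2\preceq\rho_2\preceq J_2\preceq\mathsf U_2\qquad\text{and}\qquad\mathsf S_1\preceq\mathsf D_1\qquad\text{on }\mathcal G_1 .$$
With $\bar\rho_2=(\rho_2-nH)/\sqrt n$, the success probability is therefore at most
$$\mathbb P\big[\bar\rho_2\le\bar U_2+\eta,\ \ \bar S_{\rm v}+\bar S_{\rm h}\le\min\{\bar\rho_2,\bar D_1\}+\eta\big]+o(1).$$
If $b_1=\infty$, drop $\bar D_1$ from this bound.

Condition on $\mathbf W_2$. This fixes $\bar\rho_2$ and $\bar S_{\rm v}$, and it leaves $\bar S_{\rm h}$, $\bar U_2$ and $\bar D_1$ independent. The variable $\bar S_{\rm h}$ is now a normalised sum of bounded independent centred terms, and its conditional variance tends to $V_{\rm h}$ in probability. By the Berry-Esseen theorem, its conditional distribution function converges uniformly to that of $S_{\rm h}$, in probability.

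The event above is monotone in each of the three variables. We may thus replace them by their Gaussian limits at a cost of $o(1)$. Removing $\eta$ costs $O(\eta)$, because $U_2$ and $S_{\rm h}$ have bounded densities. The bound becomes
$$\mathbb E\sup_r\chi(\bar S_{\rm v},r)+O(\eta)+o(1).$$
The supremum is a bounded Lipschitz function of $\bar S_{\rm v}$, so its mean tends to $P_{\rm one}$. Let $\eta\to0$. ∎

## Appendix D: Proof of Theorem 4

*1) The Bound for a Separate Uplink:* Put $\rho_l\triangleq h(B_l)$, which is a function of $\mathbf W_l$. Since $p(\mathbf Y_l)\ge P(B_l)\,q_l(\mathbf Y_l|\mathbf X_l)$, we have $J_l\le\rho_l$. The calculation in Lemma 3, without side information and with $\nu=1$, gives $\rho_l\preceq\mathsf U_l$ on the event that $B_l$ is decoded correctly. By (7), on the success event,
$$\rho_l\preceq\mathsf U_l,\qquad\mathsf S\preceq\sum_{j\ne l}\rho_j,\qquad\mathsf S\preceq\mathsf D_l\qquad\text{for all }l .$$

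Outside an event of arbitrarily small probability, the first relation bounds each normalised rate $\bar\rho_l$ above, and the second then bounds it below. Round these rates to a finite grid and apply Lemma 4, as was done after (9). The success probability is at most $P_{\rm sep}+o(1)$.

*2) The Strict Inequalities:* The probability defining $P_{\rm sep}$ is positive and continuous, and it vanishes as $(r_1,\dots,r_L)$ leaves bounded sets. Take a maximiser and put $r=\max_lr_l$.

If $r_l\le U_l$ for all $l$, then $\Phi_r(U)\ge\sum_lr_l-r$. The event in Theorem 1 therefore contains the event defining $P_{\rm sep}$. It also contains a set of positive probability on which $U_1<r_1$ and $S$ is very negative. Hence $P_{\rm sep}<P^*$.

Next, let $r$ attain $P^*$. By (3), the event in Theorem 1 is contained in the cut-set event. The cut-set event also contains the set
$$U_l>r+1\ \text{ for all }l,\qquad(L-1)r<S<(L-1)(r+1)<D.$$
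This set has positive probability, and $S>\Phi_r(U)$ on it. Hence $P^*<P_{\rm cut}$.

*3) High Reliability:* Let $Q$ be the standard Gaussian tail function, and put
$$\xi\triangleq\frac{(L-1)a}{\sqrt{V_{\rm s}+(L-1)v}}.$$
Then $Q(\xi)\le1-P_{\rm cut}\le LQ(\xi)$. The constraint on $S$ given by a set of size $k$ in (3) fails with probability
$$Q\bigg(\frac{ka+(L-1-k)r}{\sqrt{V_{\rm s}+kv}}\bigg).$$

The numerator is affine in $k$, with slope $a-r$ and value $(L-1)a$ at $k=L-1$. Choose $r$ so that it is tangent there to the strictly concave function $\xi\sqrt{V_{\rm s}+kv}$. For $k\ne L-1$, the argument of $Q$ is then at least $(1+\delta)\xi$, where $\delta>0$ does not depend on $a$. The sets of size $L-1$ are the cut-set constraints. Therefore
$$0\le P_{\rm cut}-P^*\le2^LQ\big((1+\delta)\xi\big)=o\big(Q(\xi)\big).$$
This proves the first limit and shows that $-\log(1-P^*)\sim\xi^2/2$.

For given rates, the failure probability in $P_{\rm sep}$ lies between $Q(\zeta)$ and $2LQ(\zeta)$, where
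$$\zeta\triangleq\min_l\min\bigg\{\frac{a-r_l}{\sqrt v},\ \frac{\sum_{j\ne l}r_j}{\sqrt{V_{\rm s}}}\bigg\}.$$
We always have $\zeta\sqrt{V_{\rm s}}\le(L-1)(a-\zeta\sqrt v)$, and suitable equal rates give equality. Hence
$$-\log(1-P_{\rm sep})\sim\frac{(L-1)^2a^2}{2\big(\sqrt{V_{\rm s}}+(L-1)\sqrt v\big)^2},$$
which gives the second limit. ∎
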